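\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{defi}{Definition}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Nearest Neighbor Accuracy Cannot Be Compressed:\\
Sharp Limits on Memory, Splitting and Prediction Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
There are two ways to scale up nearest neighbor classification. One divides the data among
many machines that vote on each query. The other compresses the data in advance, for example
into denoised prototypes. We ask whether the second can replace the first under the assumptions
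that give the oracle $k$NN classifier its rate of convergence: a margin condition, and
smoothness of the regression function on average over balls. It cannot. On the cube $\{0,1\}^d$,
with $d$ at least a constant multiple of $\log N$, the minimax regret of classifiers that are
trained on $N$ points and stored in $B$ bits is of order
$\min\{N,B/d\}^{-\alpha(1+\beta)/(2\alpha+1)}$. Thus no method of compression has a better rate
than discarding data, and the oracle rate requires memorizing a constant fraction of the bits of
the training set. In general metric spaces we also find the optimal order of the number of
distances computed per query. When $d$ is large enough relative to the number of machines, we do
the same for the number of machines consulted, allowing arbitrary splitting, replication and
routing. A sequential version of the bigNN classifier, which uses no pre-training, attains all
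three limits up to constants. The lower bounds use no complexity-theoretic assumption.
\end{abstract}

\section{Introduction}
The $k$ nearest neighbor ($k$NN) classifier keeps its whole training set in order to make a
prediction. When the $N$ training points do not fit on one machine, they can be divided among $s$
machines, whose local predictions are combined by a vote. Qiao, Duan and Cheng \cite{QDC} call
this the bigNN classifier, and compare its rate of convergence with that of the ``oracle'' $k$NN
classifier, which uses all the data at once. Later studies treat weighted votes \cite{DQC},
data-driven choices of $k$ \cite{LXS}, and fixed $k$ \cite{RK}. These methods spread the cost of
$k$NN without reducing it. Every point is still stored, and every machine works on every query.

Compression promises more. A $k$NN prediction averages $k$ labels, so one expects that about
$N/k$ well-labeled prototypes carry the same information as the entire sample. This idea underlies
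quantization \cite{KV}, denoising \cite{XK}, the denoised bigNN classifier of \cite{QDC}, and the
prototype rules of \cite{GW,KW}. A related hope is that a good splitting scheme would place the
relevant data on a few machines and leave the others idle. Optimal splitting is one of the
questions left open in \cite{QDC}.

The two approaches have been justified under different assumptions. Chaudhuri and Dasgupta
\cite{CD} observed that the rate of $k$NN only requires the \emph{average} of the regression
function $\eta$ over a small ball to be close to its value at the center. The analysis of bigNN
in \cite{QDC} uses smoothness only through this property, and \cite{RK} takes it as the
definition. The guarantees for compression require more, namely that $\eta(x')$ is close to
$\eta(x)$ for \emph{each} nearby point $x'$. Under such a pairwise condition, Gy\"orfi and Weiss
\cite{GW} proved that $O(N/k)$ prototypes suffice. This leaves a basic question. Can some
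compression method, perhaps quite unlike a nearest neighbor rule, keep the oracle rate wherever
$k$NN and bigNN have it? Or must the data be kept?

The lower bounds that we know do not decide this. Some concern finding a near neighbor
\cite{KL,GGKS} or a smallest consistent subsample \cite{GKN}, and an accurate classifier need not
do either. Closest to our subject are two results on memory. Brown, Bun, Feldman, Smith and
Talwar \cite{BBFST} constructed classification problems in which accurate learners must memorize
$\Omega(Nd)$ bits. The difficulty there comes from clusters observed only once, whereas the saving
promised by denoising comes from a polynomially large $k$. Liberty, Mitzenmacher, Thaler and
Ullman \cite{LMTU}, building on \cite{KRSU}, showed that sampling is an essentially optimal way to
summarize the itemset frequencies of a database. Neither work concerns rates of convergence over a
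smoothness class.

In this article we show that the data must be kept. Our central result is the minimax regret under
a memory budget, up to constants, for all smoothness and margin exponents. It holds on the Boolean
cube from logarithmic dimension upward, and for every learning method. We then show that, in
general metric spaces, pre-training cannot improve the order of the prediction cost either. For
data with long enough descriptions, this remains true if the data may be encoded, replicated and
routed in any way. The only available saving comes from stopping early on easy queries, and a
sequential bigNN classifier obtains all of it. The lower bounds are for the ball-average
condition. The positive results just cited show that they do not extend to the pairwise condition.
Hence two assumptions that give $k$NN the same rate have very different computational consequences.

\section{Background and key assumptions}
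Let $(\Xc,\rho)$ be a separable metric space, with open balls $B^o(x,r)$ and closed balls
$B(x,r)$. A distribution $P$ of $(X,Y)\in\Xc\times\{0,1\}$ is given by the law $\mu$ of $X$ and by
$\eta(x)=\pr(Y=1\mid X=x)$. We write $\eta(A)$ for the $\mu$-average of $\eta$ over a set $A$. The
training set $\Dc$ consists of $N$ independent draws from $P$.

\subsection*{Regret and classification instability}
Put $f=2\eta-1$, and let $g=\ind\{f>0\}$ be the Bayes classifier. A \emph{learner} is any map,
possibly randomized, from $\Dc$ to a classifier $\hat g$. Its regret is
\[
\mathrm{Regret}_P(\hat g)=\pr(\hat g(X)\ne Y)-\pr(g(X)\ne Y)
=\E\big[|f(X)|\,\ind\{\hat g(X)\ne g(X)\}\big].
\]
Probabilities here include the training set and an independent query. The classification
instability (CIS) is the probability that two independently trained copies of $\hat g$ disagree
at $X$.

\subsection*{Memory and distributed schemes}
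Every method may use, free of charge, a random seed that is independent of the data. A
\emph{$B$-bit learner} turns $\Dc$ into a string of $B$ bits, and then predicts by a fixed
function of this string, the seed and the query. There is no limit on computation at either
stage. The string may describe prototypes, a forest, a neural network or anything else. The mutual
information between the data and the classifier, in nats, satisfies $I(\Dc;\hat g)\le B$.

\begin{defi}
An $(M,b)$-scheme has a coordinator and $M$ machines. Each of them stores $b$ bits, which may
depend in any way on all of $\Dc$. Given a query, the coordinator consults machines one at a time
and then predicts a label. It may read the entire memory of a consulted machine. Its program is
fixed in advance, and its choices may depend on the query, the seed, its own memory and all that
it has read. The \emph{fan-out} is the number of machines consulted.
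\end{defi}

This is the cell-probe model \cite{MNSW} with one machine per cell. It covers data-dependent
splitting, replication, pre-trained labels and routing indices.

\subsection*{Key assumptions}
Let $\Pc$ be the class of distributions on $\Xc\times\{0,1\}$ that satisfy the ball-average
smoothness condition and the margin condition:
\begin{align}
|\eta(B(x,r))-\eta(x)|&\le L\,\mu(B^o(x,r))^\alpha
 &&\text{for all }x\in\mathrm{supp}(\mu),\ r>0,\label{eq:smooth}\\
\pr(|\eta(X)-1/2|\le t)&\le Ct^\beta &&\text{for all }t>0.\label{eq:margin}
\end{align}
Condition \eqref{eq:smooth} is implied by the pairwise condition
\begin{equation}\label{eq:pair}
|\eta(x)-\eta(x')|\le L\,\mu(B^o(x,\rho(x,x')))^\alpha\qquad\text{for all }x,x'.
\end{equation}
Throughout, $\alpha>0$, $\beta\ge0$, $L\ge4^\alpha$ and $C\ge2^\beta$ are fixed. The last two
inequalities are needed only for the lower bounds. Constants, including those implicit in
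$\lesssim$ and $\asymp$, depend only on these parameters unless we say otherwise. We write
\[
\lambda=\frac{\alpha}{2\alpha+1}.
\]
With $k\asymp N^{2\lambda}$, the oracle $k$NN classifier has regret $O(N^{-\lambda(1+\beta)})$ on
$\Pc$ \cite{CD}. We call this the oracle rate.

\subsection*{Sequential bigNN classifier}
Divide $\Dc$, without looking at it, among $s$ machines with $n=N/s$ points each. The first machine
also serves as the coordinator. Choose a large constant $A_1$, and then a large constant $A_2$. Let
$t_\ell=2^{-\ell}$, and let $J$ be the largest integer with $t_J\ge A_2N^{-\lambda}$. (If $J<0$,
then $N$ is bounded, and we predict $0$.) For $0\le\ell\le J$, put
\[
n_\ell=\lceil A_1t_\ell^{-1/\alpha}\rceil,\qquad
s_\ell=\lceil 2(\beta+2)(J-\ell+1)\,t_\ell^{-2}\rceil .
\]
In round $\ell=0,1,\dots$, form $s_\ell$ disjoint blocks of $n_\ell$ points, taking as many as
possible from the first machine, then from the second, and so on. Each block votes $2Y-1$, where
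$Y$ is the label of its point nearest to the query; ties go to the smaller index. Let $V_\ell$ be
the average vote. If $|V_\ell|>2t_\ell$ or $\ell=J$, stop and predict $\ind\{V_\ell>0\}$.

Each round is a bigNN vote with $k=1$, the case studied in \cite{RK}. Stopping when a vote becomes
significant is a familiar device; see \cite{BDFM,LXS} for its use in choosing $k$.

\section{Main results}
We begin with the upper bounds, which set the benchmark. All theorems are proved in the
supplement.

\begin{theorem}\label{thm:upper}
Let $s\le N^{2\lambda}$. In every separable metric space, uniformly over $P\in\Pc$, the sequential
bigNN classifier satisfies
\[
\mathrm{Regret}\lesssim N^{-\lambda(1+\beta)},\qquad \mathrm{CIS}\lesssim N^{-\lambda\beta}.
\]
If $\lambda\beta<1$, then it computes $O(N^{1-\lambda\beta})$ distances per query in expectation,
and its expected fan-out is $O(sN^{-\lambda\beta})$.
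\end{theorem}

For $d$-bit points this classifier stores $N(d+1)$ bits. Our central theorem shows that this order
is necessary. Give $\{0,1\}^d$ the Hamming distance, or the Euclidean distance, which has the same
balls.

\begin{theorem}\label{thm:memory}
There are constants $c,C_1>0$ with the following property. For every $m\ge1$ and
$d\ge C_1\log(2m)$, there is a prior on the class $\Pc$ over $\{0,1\}^d$ such that, when $P$ is
drawn from this prior, for every sample size $N$ and every learner,
\[
I(\Dc;\hat g)\le md\qquad\Longrightarrow\qquad
\E\,\mathrm{Regret}_P(\hat g)\ge c\,m^{-\lambda(1+\beta)}.
\]
\end{theorem}

The bound does not depend on $N$. With room for $m$ points, a learner that has seen unlimited data
has no better rate than $k$NN trained on $m$ points.

\begin{corollary}\label{cor:memory}
On $\{0,1\}^d$, for $d\ge C_1\log(4N)$ and $B\ge d+1$,
\[
\inf_{B\text{-bit learners}}\ \sup_{P\in\Pc}\ \mathrm{Regret}_P(\hat g)\ \asymp\
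\min\{N,B/d\}^{-\alpha(1+\beta)/(2\alpha+1)} .
\]
\end{corollary}
\begin{proof}
We have $I(\Dc;\hat g)\le\min\{B,N(d+1)\}$, so Theorem \ref{thm:memory} applies with
$m=2\min\{N,B/d\}$. For the upper bound, keep the first $\min\{N,\lfloor B/(d+1)\rfloor\}$
observations and apply Theorem \ref{thm:upper} with $s=1$.
\end{proof}

The requirement on $d$ has the right order, since any classifier on the cube can be stored in $2^d$
bits. Taking $B$ large, we also see that the oracle rate is minimax over $\Pc$ for all $\alpha$ and
$\beta$. The lower bound of \cite{AT}, which is usually invoked for this purpose, requires
$\alpha\beta\le1$ in our notation.

Consider what the corollary says about denoising. Under \eqref{eq:pair}, with $\alpha\le1$ and no
distance ties, $N^{1/(2\alpha+1)}$ denoised prototypes attain the oracle rate \cite{GW}. Over $\Pc$,
any rule with that many labeled prototypes has worst-case regret at least of order
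$N^{-\lambda(1+\beta)/(2\alpha+1)}$, however the prototypes and labels are chosen. For $\alpha=1$
and $\beta=0$, the rate falls from $N^{-1/3}$ to $N^{-1/9}$.

The theorem also bears on data ownership. Suppose that the sites run any interactive protocol, after
which one outside party must predict without their help. That party's classifier is a function of the
transcript and a seed. To give it the oracle rate, the sites must therefore transmit $\Omega(Nd)$
bits, the same order as the raw data. Voting at prediction time avoids this transfer.

The hard distributions have two kinds of points. Most of the mass lies on \emph{anchors}, whose
labels are noiseless and easy to predict. The rest lies on \emph{satellites}. The nearest neighbors
of a satellite are about $N^{2\lambda}$ anchors, and its regression value is the average of their
labels. Different satellites average over different, overlapping sets of anchors. The signs of
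these averages reveal a constant fraction of the information in the anchors' coordinates.

\section{Limits of splitting and pre-training acceleration}
Even if all the data must be stored, a query might need only a small part of them. The next theorem
rules this out.

\begin{theorem}\label{thm:fanout}
There are constants $c,C_1>0$ with the following property. For every $m\ge1$ and
$d\ge C_1\log(2m)$, there is an explicit metric on $\{0,1\}^d$ for which the following holds. Let
$N$ be arbitrary, and suppose that
\[
\Lambda:=\min\Big\{\frac{md}{b},\ \frac{d}{\log_2(2M)}\Big\}\ge C_1 .
\]
If an $(M,b)$-scheme has regret at most $c\,m^{-\lambda(1+\beta)}$ for all $P\in\Pc$, then for some
$P\in\Pc$,
\[
\pr(\text{fan-out}\ge c\Lambda)\ge c\,m^{-\lambda\beta}.
\]
\end{theorem}

The metric is defined by linear equations over a finite field; it is not the Hamming distance. The
first term in $\Lambda$ is the number of machines needed to hold $m$ points. Some term like the
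second is unavoidable, because $M=2^d$ machines can store the answer to every query.

We now fix any constant $A$ at least as large as the constant in the regret bound of Theorem
\ref{thm:upper}. Call a method \emph{rate-optimal} if its regret on $\Pc$ is at most
$AN^{-\lambda(1+\beta)}$. Constants in the next result may depend on $A$.

\begin{corollary}\label{cor:time}
Let $\lambda\beta<1$.
\begin{enumerate}
\item[(a)] Let $s_0\le s\le N^{2\lambda}$ for a large constant $s_0$, let $M\ge s$, and let
$d\ge\max\{C_1\log(2N),\,s\log_2(2M)\}$. There is a metric on $\{0,1\}^d$ for which the smallest
worst-case expected fan-out of a rate-optimal $(M,n(d+1))$-scheme is of order $sN^{-\lambda\beta}$.
Every such scheme consults $\Omega(s)$ machines on some queries.
\item[(b)] Consider methods that access points only through their distances and are rate-optimal in
every finite metric space. Allow unlimited pre-training. For large $N$, the smallest worst-case
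expected number of distances computed per query is of order $N^{1-\lambda\beta}$.
\end{enumerate}
In both cases the sequential bigNN classifier attains the optimal order.
\end{corollary}
\begin{proof}
Theorem \ref{thm:upper} gives the upper bounds. For a small constant $a\in(0,1]$, a rate-optimal
method meets the regret hypothesis of Theorem \ref{thm:fanout} with $m=aN$. In (a), we then have
$\Lambda\ge as/2$. For (b), take $M=N$ and $b=d\ge\max\{3N^2,C_1\log(2N)\}$. Store one training
point on each machine. The metric in Theorem \ref{thm:fanout} takes four values, so the coordinator
can store all labels and all distances between training points. It can then simulate the method,
consulting one machine for each distance from the query. Here $\Lambda=m$.
\end{proof}

In the range of part (a), splitting the data blindly is thus optimal up to a constant, even against
schemes with many more machines. For $\beta=0$, part (b) says that a linear scan is optimal.

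\section{Conclusion}
Under the assumptions that yield the oracle rate, we have found the optimal orders of memory,
fan-out and distance computations. One divide-and-conquer rule attains all three. In the settings
covered by our lower bounds, any further gain from denoising or routing has to use additional
structure, such as \eqref{eq:pair}.

These are worst-case results, and they do not predict how well a particular data set can be
compressed. Two questions remain. We do not know whether Theorem \ref{thm:fanout} holds for the
Hamming distance. We also have not determined the optimal fan-out when $d$ is much smaller than
$s\log M$.

\newpage
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}
\begin{center}\Large\bf Supplement to: Nearest Neighbor Accuracy Cannot Be Compressed\end{center}

\section{Notations and preliminary results}
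We write $[j]=\{1,\dots,j\}$ and $\mathrm{sign}(0)=1$. The first lemma bounds the bias of one vote.
It uses the tie-breaking construction of \cite{CD}.

\begin{lemma}\label{lem:bias}
Assume \eqref{eq:smooth} and let $x\in\mathrm{supp}(\mu)$. The vote $V$ of a block of $j\ge2$ points
satisfies $|\E V-f(x)|\lesssim j^{-\alpha}$.
\end{lemma}
\begin{proof}
Give each point an independent uniform mark in $[0,1]$, and order points by distance from $x$ and
then by mark. The vote has the same law as with ties broken by index. The rank $U$ of a marked point
is the probability that an independent marked point precedes it. It is uniform on $[0,1]$.

Up to a null set, $\{U<u\}$ consists of a ball $B^o(x,r)$ of mass at most $u$, together with the
points at distance $r$ whose mark is below some threshold. So $\E[\eta(X)\mid U<u]$ equals $\eta(x)$
if $r=0$, and is otherwise a convex combination of $\eta(B(x,r))$ and
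$\eta(B^o(x,r))=\lim_{r'\uparrow r}\eta(B(x,r'))$. By \eqref{eq:smooth}, it is within $Lu^\alpha$ of
$\eta(x)$. Given that the second smallest rank in the block is $U_{(2)}=u$, the nearest point has the
law of $X$ given $U<u$. Hence $|\E V-f(x)|\le2L\,\E U_{(2)}^\alpha\lesssim j^{-\alpha}$, since
$U_{(2)}\sim\mathrm{Beta}(2,j-1)$.
\end{proof}

Both lower bounds use the following parameters. From here on, $k$ is an auxiliary integer and not a
number of neighbors. Put
\begin{equation}\label{eq:par}
\delta=10^{-4},\quad p=2^{-k},\quad \kappa=\lceil\delta^{-2}(4/p)^{2\alpha}\rceil,\quad
H=\frac{\kappa}{p},\quad \Delta=\frac{\delta}{2\sqrt\kappa},\quad \omega=\frac{\Delta^\beta}{2}.
\end{equation}
Let $k$ be the least integer $k\ge40$ for which $H\ge10^5m$. Then $H$ is an even integer, and
$H\asymp p^{-(2\alpha+1)}$. Consequently
\begin{equation}\label{eq:orders}
H\asymp m,\qquad k\lesssim\log(2m),\qquad \Delta\asymp m^{-\lambda},\qquad
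\omega\asymp m^{-\lambda\beta}.
\end{equation}

A \emph{configuration} consists of disjoint finite subsets $\Ac_+,\Ac_-,\Qc$ of a metric space and a
probability measure $\nu$ with support $\Ac=\Ac_+\cup\Ac_-$ and $\nu(\Ac_+)=1/2$. Points of $\Ac_\pm$
are anchors of sign $\pm1$, and points of $\Qc$ are satellites. We require two properties.
\begin{itemize}
\item[(G1)] Each anchor is strictly closer to every anchor of its own sign than to any other point of
$\Ac\cup\Qc$.
\item[(G2)] Each satellite is strictly closer to its nearest anchors than to any other satellite.
\end{itemize}
For $z\in\Qc$, let $\Ac(z)$ be its set of nearest anchors, and let $F(z)$ be their average sign under
$\nu$. Call $z$ \emph{regular} if
\begin{itemize}
\item[(R1)] $\nu(\Ac(z))\ge p/4$ and $|F(z)|\ge\Delta$;
\item[(R2)] in each closed ball about $z$ that meets $\Ac$, the average sign under $\nu$ has absolute
value at most $1/(\delta\sqrt\kappa)$.
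\end{itemize}

\begin{lemma}\label{lem:class}
Let $G$ be a set of regular satellites. Let $\mu=(1-\omega)\nu+\omega\,\mathrm{Unif}(G)$, or $\mu=\nu$
if $G$ is empty. Let $f=\pm1$ on $\Ac_\pm$ and $f=F$ on $G$. The resulting distribution $P$ belongs to
$\Pc$. If $z$ is uniform on $\Qc$, then every learner satisfies
\begin{equation}\label{eq:regret}
\mathrm{Regret}_P(\hat g)\ge\omega\Delta\;\pr\big(z\in G,\ \hat g(z)\ne g(z)\big).
\end{equation}
\end{lemma}
\begin{proof}
The set $\{|\eta-1/2|\le t\}$ has mass zero for $t<\Delta/2$. It has mass at most
$\omega\le(2t)^\beta$ for $\Delta/2\le t<1/2$, and mass $1\le(2t)^\beta$ for $t\ge1/2$. This gives
\eqref{eq:margin}.

Consider a closed ball about an anchor. If it meets the support only in anchors of the same sign, the
left side of \eqref{eq:smooth} is zero. Otherwise, by (G1), the open ball contains all anchors of that
sign. The right side is then at least $L4^{-\alpha}\ge1$.

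Now let $z\in G$, and let $r_1$ be its distance to $\Ac$. For $r\le r_1$, by (G2), the ball $B(z,r)$
meets the support in $\{z\}$ or in $\{z\}\cup\Ac(z)$. In both cases the average of $f$ is exactly
$f(z)$. For $r>r_1$, the open ball has mass at least $p/8$. By (R2), the average of $f$ over the
anchors in $B(z,r)$ and all values of $f$ on $G$ are at most $1/(\delta\sqrt\kappa)$ in absolute
value. Hence
\[
|\eta(B(z,r))-\eta(z)|\le\frac1{\delta\sqrt\kappa}\le(p/4)^\alpha\le L(p/8)^\alpha .
\]
This proves \eqref{eq:smooth}. Finally, each point of $G$ has mass at least $\omega/|\Qc|$ and
satisfies $|f|\ge\Delta$, which gives \eqref{eq:regret}.
\end{proof}

We also need a standard information inequality; see \cite{RZ}. If $w$ is a vector of independent
uniform signs, and $u$ is a jointly distributed vector with $\|u\|^2\le v$, then
\begin{equation}\label{eq:info}
\E[u\cdot w]\le\sqrt{2v\,I(u;w)}.
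\end{equation}
Indeed, the Donsker--Varadhan inequality gives $\theta\,\E[u\cdot w]\le I(u;w)+\theta^2v/2$ for every
$\theta>0$.

\section{Proof for Theorem \ref{thm:upper}}
\begin{proof}
By Lemma \ref{lem:bias}, we can choose $A_1\ge2$ so that $|\E V_\ell-f(x)|\le t_\ell$ for all $x$ in
the support. Since $1/\lambda=2+1/\alpha$,
\[
s_\ell n_\ell\lesssim(J-\ell+1)\,t_\ell^{-1/\lambda}\le t_J^{-1/\lambda}.
\]
For large $A_2$ we therefore have $s_\ell n_\ell\le N/2$ and $n_\ell\le N^{1/(2\alpha+1)}\le n$. Each
machine holds at least $n/(2n_\ell)$ blocks, so there are enough blocks. Round $\ell$ uses at most
$2s_\ell n_\ell/n$ machines besides the first. Different rounds reuse the data; we will not need them
to be independent.

Fix $x$ and put $y_\ell=|f(x)|/t_\ell$. By Hoeffding's inequality, $V_\ell$ deviates from its mean by
at least $yt_\ell$ in a given direction with probability at most $\exp\{-(\beta+2)(J-\ell+1)y^2\}$. A
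wrong prediction in a round $\ell<J$ requires such a deviation with $y=y_\ell+1$. In round $J$ it
requires one with $y=y_J-1$, if this is positive. We have
\begin{equation}\label{eq:square}
2(y-a)_+^2\ge y^2-2a^2\qquad(y,a\ge0).
\end{equation}
It follows that
\[
\pr(\hat g(x)\ne g(x))\le e^2\sum_{\ell=0}^Je^{-(\beta+2)(J-\ell)}e^{-y_\ell^2}.
\]
Splitting the range of $|f|$ into intervals of length $t$ and using \eqref{eq:margin} gives
\begin{equation}\label{eq:peel}
\E\big[|f(X)|^je^{-f(X)^2/t^2}\big]\lesssim t^{j+\beta}\qquad(j=0,1).
\end{equation}
Since $t_\ell=2^{J-\ell}t_J$ and $2^{1+\beta}<e^{\beta+2}$, summing over $\ell$ yields
$\E[|f(X)|^j\ind\{\hat g(X)\ne g(X)\}]\lesssim t_J^{j+\beta}$. The case $j=1$ bounds the regret. The
case $j=0$ bounds the CIS, which is at most $2\pr(\hat g(X)\ne g(X))$.

Round $\ell+1$ takes place only if $|V_\ell|\le2t_\ell$. At $x$, this has probability at most
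$e^{-2(y_\ell-3)_+^2}\le e^{18}e^{-y_\ell^2}$, by \eqref{eq:square}. By \eqref{eq:peel}, a random query
reaches round $\ell$ with probability $O(t_\ell^\beta)$. If $\beta<1/\lambda$, the expected number of
distances is thus at most a constant times
\[
\sum_{\ell=0}^J(J-\ell+1)\,t_\ell^{\beta-1/\lambda}\lesssim t_J^{\beta-1/\lambda}
\asymp N^{1-\lambda\beta}.
\]
The fan-out is at most $2/n$ times the sum of $s_\ell n_\ell$ over the rounds that take place. This
gives the last claim.
\end{proof}

\section{Proof for Theorem \ref{thm:memory}}
Each anchor will have an address and a payload. A satellite selects anchors by a conjunction of
address bits and averages one payload bit over them. Recovering a column of a database from such
conjunctions by a spectral argument is an idea of \cite{KRSU}, used for space lower bounds in
\cite{LMTU}. Here the conjunctions have logarithmic length, only the signs of the averages are
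available, and we may lose only a constant factor.

\begin{proof}
\emph{Step 1: the configuration.} By \eqref{eq:par}, there is a constant integer $K\ge2$ with
$K^{k/4}\ge H^2$. Put $d_0=\lfloor d/262\rfloor$ and $D=d_0-kK$. For large $C_1$, \eqref{eq:orders}
gives $D\ge d/600$.

For $h\in[H]$, draw an address $a_h\in\{\pm1\}^{k\times K}$ and a payload $w_h\in\{\pm1\}^D$. All
entries are independent and uniform. There is an anchor $(h,\sigma)$ of sign $\sigma$ for each
$h\in[H]$ and $\sigma=\pm1$. It has weight $1/(2H)$ and carries the vector
$(a_h,\sigma w_h)\in\{\pm1\}^{d_0}$. The weights of coinciding anchors are added.

A satellite is a pair $(x,i)$, where $i\in[D]$ and
$x=(j_l,\xi_l)_{l\le k}\in([K]\times\{\pm1\})^k$. It imposes $k+1$ tests on the anchor $(h,\sigma)$:
\[
a_{h,l,j_l}=\xi_l\quad(l\in[k]),\qquad \sigma w_{hi}=1 .
\]
There are $(2K)^kD\le2^{d_0}$ satellites. Assign to them words of length $32d_0$ over eight letters,
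any two of which agree in at most a quarter of their positions. A greedy choice succeeds, because by
Hoeffding's inequality each word excludes at most a fraction $e^{-d_0}$ of all words.

We embed the points in $\{0,1\}^d$ using three fields, padded with zeros.
\begin{itemize}
\item The first field has $2d_0$ bits, one for each pair of a coordinate and a sign. An anchor has ones
at the $d_0$ pairs given by its vector. A satellite has ones at the $k+1$ pairs given by its tests.
\item The second field has $4d_0$ bits. Positive anchors have ones in its first half, negative anchors
in its second half, and satellites nowhere.
\item The third field has $256d_0$ bits and is zero for anchors. For a satellite it holds its word,
each letter being written as a unit vector of length eight.
\end{itemize}
Anchors of the same sign are at distance at most $2d_0$, and anchors of opposite signs at distance at
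least $4d_0$. Two satellites are at distance at least $48d_0$. The distance from a satellite to an
anchor is
\[
35d_0-(k+1)+2\,(\text{number of failed tests})\ \in\ [34d_0,36d_0].
\]
Thus (G1) and (G2) hold. Let $G$ be the set of all regular satellites. Lemma \ref{lem:class} gives a
random $P\in\Pc$, and its law is our prior.

\medskip\noindent
\emph{Step 2: most satellites are regular.} Let $(x,i)$ be uniform and independent of everything else.
Let $c_j$ be the number of addresses that fail exactly $j$ of the $k$ address tests, and let $S_j$ be
the sum of $w_{hi}$ over these addresses. Since $c_0\sim\mathrm{Bin}(H,p)$, the event
$\mathcal E=\{\kappa/2\le c_0\le2\kappa\}$ has probability at least $1-4/\kappa$. Condition on the
addresses and on $(x,i)$, and assume $\mathcal E$.

The nearest anchors are the $(h,w_{hi})$ for which $a_h$ passes all address tests. Their mass is
$c_0/(2H)\ge p/4$, and $F(x,i)=S_0/c_0$. So (R1) holds if $|S_0|\ge\delta\sqrt\kappa$. The values of
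$S_0$ are spaced by two, and each has probability at most $c_0^{-1/2}$. Hence (R1) fails with
probability at most $(\delta\sqrt\kappa+1)/\sqrt{\kappa/2}\le2\sqrt2\,\delta$.

Next consider the anchors that fail at most $j$ tests. An address with fewer than $j$ failures
contributes both of its anchors, whose signs cancel. An address with exactly $j$ failures contributes
the anchor of sign $w_{hi}$. So the average sign is at most $|S_j|/(c_0+\dots+c_j)$ in absolute value.
By telescoping,
\[
\E\max_j\frac{S_j^2}{(c_0+\dots+c_j)^2}\le\sum_j\frac{c_j}{(c_0+\dots+c_j)^2}
\le\frac2{c_0}\le\frac4\kappa .
\]
Thus (R2) fails with probability at most $4\delta^2$. Removing the conditioning, we obtain
\[
\pr((x,i)\notin G)\le4/\kappa+2\sqrt2\,\delta+4\delta^2\le3\delta .
\]

\medskip\noindent
\emph{Step 3: an accurate classifier correlates with the payloads.} Put $Z=S_0/\sqrt\kappa$ and
$\phi=2\hat g-1$. Then $\E Z^2=1$. A sum of $c_0$ independent signs has mean absolute value at least
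$\sqrt{c_0/3}$, so $\E|Z|\ge(1-4/\kappa)/\sqrt6\ge0.4$. Suppose, for a contradiction, that
\begin{equation}\label{eq:smallerr}
\pr\big((x,i)\in G,\ \hat g(x,i)\ne g(x,i)\big)\le0.002 .
\end{equation}
On $G$, the Bayes label is given by the sign of $Z$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:corr}
\E[\phi(x,i)Z]\ge\E|Z|-2\sqrt{3\delta+0.002}\ge0.3 .
\end{equation}

\medskip\noindent
\emph{Step 4: this correlation costs order $HD$ nats.} Expand the indicator that $a_h$ passes all
address tests as
\[
\prod_{l=1}^k\frac{1+\xi_la_{h,l,j_l}}2
=p\sum_{T\subseteq[k]}\prod_{l\in T}\xi_la_{h,l,j_l}=\psi_h^{\rm lo}(x)+\psi_h^{\rm hi}(x),
\]
where $\psi_h^{\rm lo}$ collects the terms with $|T|\le k/4$. Write $Z=Z^{\rm lo}+Z^{\rm hi}$
accordingly, so that $Z^{\rm hi}=\kappa^{-1/2}\sum_hw_{hi}\psi_h^{\rm hi}(x)$. Terms with different $T$
are orthogonal under uniform $\xi$. At most $2^ke^{-k/8}$ sets have $|T|\le k/4$. Therefore
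$\E(Z^{\rm lo})^2\le e^{-k/8}\le0.01$, and \eqref{eq:corr} gives
\begin{equation}\label{eq:hi}
\E[\phi(x,i)Z^{\rm hi}]\ge0.2 .
\end{equation}

Let $\Gamma$ be the Gram matrix of the functions $\psi_h^{\rm hi}$ under uniform $x$. It depends only
on the addresses, and
\[
\Gamma_{hh'}=p^2\sum_{|T|>k/4}\ \prod_{l\in T}\Big(\frac1K\sum_{j=1}^Ka_{h,l,j}\,a_{h',l,j}\Big).
\]
Its diagonal entries are at most $p$. For $h\ne h'$, the $k$ inner averages are independent, with mean
zero and variance $1/K$. Hence $\E\Gamma_{hh'}^2\le p^42^kK^{-k/4}\le p^2/H^2$. Bounding the
off-diagonal part by its Frobenius norm, we find that the operator norm satisfies
$\E\|\Gamma\|\le2p$.

Define $u_{hi}=\E_x[\phi(x,i)\psi_h^{\rm hi}(x)]$. Since $\phi^2=1$, we have
$\sum_hu_{hi}^2\le\|\Gamma\|$ for each $i$, and so $\|u\|^2\le D\|\Gamma\|$. Given the addresses $a$,
the vector $u$ is a function of $\hat g$. Apply \eqref{eq:info} conditionally on $a$, and then the
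Cauchy--Schwarz inequality:
\[
\E[\phi(x,i)Z^{\rm hi}]=\frac{\E[u\cdot w]}{D\sqrt\kappa}
\le\frac{\sqrt{2D\,\E\|\Gamma\|\;I(w;\hat g\mid a)}}{D\sqrt\kappa}
\le2\sqrt{\frac{I(\Dc;\hat g)}{HD}} .
\]
The last step uses $I(w;\hat g\mid a)\le I(a,w;\hat g)\le I(\Dc;\hat g)$, which holds because
$(a,w)\to\Dc\to\hat g$ is a Markov chain. With \eqref{eq:hi}, this gives
\[
I(\Dc;\hat g)\ge HD/100\ge Hd/60000>md,
\]
contrary to the hypothesis. So \eqref{eq:smallerr} is false. By \eqref{eq:regret} and
\eqref{eq:orders}, the expected regret is at least $0.002\,\omega\Delta\asymp m^{-\lambda(1+\beta)}$.
\end{proof}

\section{Proof for Theorem \ref{thm:fanout}}
We group queries by the machines that they consult, as in \cite{MNSW}. We use two shifted sign queries
to test whether a sum is close to zero, as in Sherstov's proof \cite{Sh} of the gap-Hamming lower bound
of \cite{CR}. The main step is Lemma \ref{lem:anti}, an anti-concentration bound that fails with
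probability only $2^{-\Omega(Hd)}$. Throughout, $C_1$ is sufficiently large. By \eqref{eq:orders},
$d/\log H$ then exceeds any constant that we need.

\subsection*{The metric}
Let $\mathbb F$ be the field with $2^k$ elements. Let $W=\mathbb F^{D}$, where now
$D=\lfloor(d-2)/k\rfloor-1$. Then $|W|\ge2^{d-2-2k}\ge2^{d/2}$. The space contains
\begin{itemize}
\item points $(a,y,\sigma)\in W\times\mathbb F\times\{\pm1\}$ and two further points $(*,\sigma)$, each
of sign $\sigma$;
\item satellites $(x,\tau)\in W\times\{\pm1\}$.
\end{itemize}
These are at most $2^d$ points. We identify them with distinct strings in $\{0,1\}^d$. Distinct signed
points of the same sign are at distance $2$. The satellite $(x,\tau)$ is at distance $3$ from
$(*,\tau)$, and from each $(a,y,\sigma)$ with $a\cdot x=y$. All other pairs of distinct strings are at
distance $4$. The triangle inequality holds because all nonzero distances lie in $[2,4]$.

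Draw $(a_h,y_h)$, $h\in[H]$, independently and uniformly from $W\times\mathbb F$. The anchors are the
points $(a_h,y_h,(-1)^h)$, each of weight $1$, and the points $(*,\pm1)$, each of weight
$\sqrt\kappa/32$. Normalize these weights to obtain $\nu$. This is a configuration. Define
\[
e_h(x)=\ind\{a_h\cdot x=y_h\}-p,\qquad Z_T(x)=\frac1{\sqrt\kappa}\sum_{h\in T}(-1)^he_h(x),\qquad
Z=Z_{[H]}.
\]
Let $c_0(x)$ be the number of $h$ with $a_h\cdot x=y_h$. Since $H$ is even,
\begin{equation}\label{eq:F}
F(x,\tau)=\frac{\sqrt\kappa\,(Z(x)+\tau/32)}{c_0(x)+\sqrt\kappa/32}.
\end{equation}

\begin{lemma}\label{lem:anti}
Fix $R\subseteq W$ with $|R|\ge2^{d/4}$. With probability at least $1-2^{-Hd/4000}$ over the anchors,
at least $|R|/300$ points $x\in R$ satisfy $|Z(x)|\ge1/16$.
\end{lemma}
\begin{proof}
Write $\av{\cdot}$ for the average over $R$, and put $\zeta=2^{-d/16}$. For $x\ne x'$, the pair
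$(a_h\cdot x-y_h,\ a_h\cdot x'-y_h)$ is uniform on $\mathbb F^2$. So the variables $e_h(x)$, $x\in R$,
are centered and pairwise independent. For any fixed $\Phi:R\to[-1,1]$, Chebyshev's inequality gives
\begin{equation}\label{eq:hash}
\pr(|\av{e_h\Phi}|>\zeta)\le\frac1{|R|\zeta^2}\le2^{-d/8}.
\end{equation}

We exclude two events. Call $T\subseteq[H]$ \emph{correlated} if $1\le|T|\le4$ and
$|\av{\prod_{h\in T}e_h}|>\zeta$. Conditioning on all but one anchor in $T$ and using \eqref{eq:hash},
we see that this has probability at most $2^{-d/8}$. These events are independent for disjoint sets,
and there are at most $H^4$ candidate sets. Hence the probability that there are at least $H/200$
disjoint correlated sets is at most $(H^42^{-d/8})^{H/200}$.

Next, fix any $T\subseteq[H]$ and condition on the anchors in $T$. The events
$|\av{e_h\,\mathrm{sign}(Z_T)}|>\zeta$, for $h\notin T$, are then independent, and each has probability
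at most $2^{-d/8}$. The probability that, for some $T$, at least $H/200$ of them occur is at most
$4^H2^{-Hd/1600}$. The two bounds sum to at most $2^{-Hd/4000}$. Assume that neither event occurs.

Let $T$ be the union of a maximal family of disjoint correlated sets, and let $S=[H]\setminus T$. Then
$|S|\ge0.98H$, and $S$ contains no correlated set. Since $e_h$ takes only the values $1-p$ and $-p$,
each power of it can be written as $e_h^j=\E e_h^j+b_je_h$, with $|\E e_h^j|\le1$ and $|b_j|\le1$.
Consider a monomial of degree at most four in $(e_h)_{h\in S}$. Expanding it in this way shows that its
average over $R$ is within $15\zeta$ of its expectation for independent centered Bernoulli$(p)$
variables. We have $15H^4\zeta\le10^{-3}$. Therefore
\begin{equation}\label{eq:mom}
\Big|\av{Z_{S'}^2}-(1-p)\frac{|S'|}H\Big|\le10^{-3}\quad\text{for all }S'\subseteq S,\qquad
\av{Z_S^4}\le3+\frac1\kappa+10^{-3}\le4 .
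\end{equation}
In particular, $0.8\le\av{Z_S^2}\le1.1$. By H\"older's inequality,
\[
\av{|Z_S|}\ge\av{Z_S^2}^{3/2}\av{Z_S^4}^{-1/2}\ge1/3 .
\]

It remains to show that $Z_T$ does not cancel $Z_S$. Let $\Phi=\mathrm{sign}(Z_T)$ and
$S'=\{h\in S:|\av{e_h\Phi}|>\zeta\}$. Then $|S'|<H/200$, so \eqref{eq:mom} gives
\[
|\av{Z_S\Phi}|\le\av{Z_{S'}^2}^{1/2}+H\zeta\le\sqrt{0.006}+10^{-3}\le1/12 .
\]
At every point, $|Z_S|+Z_S\Phi\le2\min\{|Z_S|,|Z|\}$. Indeed, the left side vanishes unless
$Z_S\Phi>0$, and in that case $|Z|=|Z_S|+|Z_T|$. Let $\pi$ be the fraction of $R$ on which
$|Z|\ge1/16$. Then
\[
\frac18=\frac12\Big(\frac13-\frac1{12}\Big)\le\av{\min\{|Z_S|,|Z|\}}\le\frac1{16}+\sqrt{1.1\,\pi}.
\]
Hence $\pi\ge1/300$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fanout}]
\emph{Step 1: the prior.} Define
\[
W_0=\{x:|Z(x)|\le1/64\},\qquad W_1=\{x:|Z(x)|\ge1/16\}.
\]
Call $x$ \emph{typical} if $\kappa/2\le c_0(x)\le2\kappa$ and $|Z(x)|\le1/(3\delta)$. Let $G_0$ be the
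set of typical points of $W_0\cup W_1$, and let $G=G_0\times\{\pm1\}$. On $G$, \eqref{eq:F} gives
\[
\Delta\le\frac1{192\sqrt\kappa}\le|F|\le\frac1{\delta\sqrt\kappa}.
\]
The nearest anchors of a point of $G$ have mass at least $(\kappa/2)/(2H)=p/4$. The only larger ball
contains all anchors, whose average sign is zero. So the points of $G$ are regular, and Lemma
\ref{lem:class} gives a random $P\in\Pc$. For $x\in G_0$, the Bayes labels of $(x,+1)$ and $(x,-1)$ are
$(1,0)$ if $x\in W_0$, and are equal if $x\in W_1$.

Let $x$ be uniform on $W$ and independent of everything else. Given $x$, the variable $Z(x)$ is a sum
of independent centered terms. Its variance is $1-p$, and the third absolute moments of the terms sum
to at most $\kappa^{-1/2}\le10^{-4}$. The Berry--Esseen and Chebyshev inequalities give
\begin{equation}\label{eq:BE}
\pr(x\in W_0)\ge0.012,\qquad \pr(x\text{ is not typical})\le9\delta^2+4/\kappa\le10^{-5}.
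\end{equation}

\medskip\noindent
\emph{Step 2: counting transcripts.} Put $c_2=1/40000$ and $t=\lfloor c_2\Lambda\rfloor$. We take
$C_1\ge1/c_2$, so that $b\le c_2md$. Fix the seed. Let $U$ be the set of $x$ for which the trained
scheme predicts $(1,0)$ at $(x,+1)$ and $(x,-1)$, with fan-out at most $t$ in both runs.

The \emph{transcript} of such an $x$ consists of the coordinator's memory and, for each run, the list
of consulted machines with their contents. There are at most $2^b(2M\cdot2^b)^{2t}$ possible
transcripts. The binary logarithm of this number is at most
\[
b+2tb+2t\log_2(2M)\le5c_2md\le Hd/8000 .
\]
Associate with each possible transcript the set $R$ of all $x$ for which the coordinator, given the
recorded contents, consults exactly the recorded machines in order and predicts $(1,0)$. This set is
determined by the transcript and the seed. In particular, the family of these sets does not depend on
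the anchors. By a union bound, with probability at least $1-2^{-Hd/8000}$, the conclusion of Lemma
\ref{lem:anti} holds for every set in the family that has at least $2^{d/4}$ elements.

Once training has fixed the memories, a transcript is determined by its two lists of machines. So $U$
is a disjoint union of at most $(2M)^{2t}\le2^{d/8}$ sets from the family. Those with fewer than
$2^{d/4}$ elements cover at most a fraction $2^{-d/8}$ of $W$. Averaging over the anchors, the training
and the seed, we obtain
\begin{equation}\label{eq:corrupt}
300\,\pr(x\in U\cap W_1)\ge\pr(x\in U)-2^{-d/8}-2^{-Hd/8000}\ge\pr(x\in U)-0.002 .
\end{equation}

\medskip\noindent
\emph{Step 3: conclusion.} Let $\mathcal B$ be the union of the following events:
\begin{enumerate}
\item[(i)] $x$ is not typical;
\item[(ii)] $x\in G_0$, and one of the two predictions differs from the Bayes label;
\item[(iii)] $x\in G_0$, and one of the two runs has fan-out greater than $t$.
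\end{enumerate}
Outside $\mathcal B$, the condition $x\in W_0$ implies $x\in U$, and $x\in W_1$ implies $x\notin U$. By
\eqref{eq:BE} and \eqref{eq:corrupt},
\[
300\,\pr(\mathcal B)\ge0.012-\pr(\mathcal B)-0.002,
\]
so $\pr(\mathcal B)\ge3\cdot10^{-5}$. Event (i) has probability at most $10^{-5}$. By
\eqref{eq:regret} and the regret hypothesis, event (ii) has probability at most
$2c\,m^{-\lambda(1+\beta)}/(\omega\Delta)$. For small $c$ this is at most $10^{-5}$. So event (iii) has
probability at least $10^{-5}$.

Each point of $G$ has mass at least $\omega/(2|W|)$. On average over the prior, a query drawn from $\mu$
therefore has fan-out at least $t+1>c_2\Lambda$ with probability at least
$10^{-5}\omega/2\asymp m^{-\lambda\beta}$. The same bound holds for some $P$ in the support of the
prior.
\end{proof}

\end{document}
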